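\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sH}{\mathscr{H}_{\mu}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\G}{\boldsymbol{\mathcal{G}}}
\newcommand{\Gt}{\widetilde{\G}}
\newcommand{\HA}{\mathcal{H}_A}
\newcommand{\Hh}{\widehat{\mathcal{H}}}
\newcommand{\cpr}{\mathcal{C}_{\mathrm{pr}}}
\newcommand{\sder}{D_{\sH}}
\newcommand{\nn}{\bm{f}_{\mathrm{NN}}}
\newcommand{\enn}{e_{\mathrm{NN}}}
\newcommand{\dis}[1]{\lambda^{\mathrm{DIS}}_{#1}}
\newcommand{\kle}[1]{\lambda^{\mathrm{KLE}}_{#1}}
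\newcommand{\kb}[1]{\psi^{\mathrm{KLE}}_{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Four-Point Proof of the Approximation Error Bound for\\ Reduced Basis Derivative-Informed Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theoretical result of Cao, O'Leary-Roseberry, and Ghattas (arXiv:2403.08220). It bounds the $L^2_\mu$ error of a reduced basis neural operator by a neural network error, a basis truncation error, and a sampling error. Existing proofs quote the Gaussian Poincar\'e inequality and transfer it to a subspace. Our proof quotes no functional inequality. We resample a fraction $t$ of the variance in the discarded directions and measure the mean squared change $\delta(t)$ of the output. Expanding one square gives $\delta(2t)\le 2\delta(t)$, and letting $t\to0$ gives the truncation bound with the sharp constant. The argument applies directly to vector-valued mappings on infinite-dimensional spaces. It proves the original bound in full, in a slightly stronger sum-of-squares form.
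\end{abstract}

\noindent\textbf{Keywords:} Neural operator, dimension reduction, derivative-informed subspace, Gaussian measure, Poincar\'e inequality

\section{Introduction}

\subsection{Approximation error of reduced basis neural operators}

Sampling the posterior of a Bayesian inverse problem takes many evaluations of a parameter-to-observable (PtO) map, each of which may require solving a partial differential equation. A reduced basis neural operator is a cheap substitute for this map. It keeps $r$ linear coordinates of the parameter function and passes them to a neural network. Its accuracy depends on how well the network is trained, how much the discarded coordinates matter, and how well the retained directions were estimated from samples.

\citet{cao2025} use such surrogates to accelerate geometric Markov chain Monte Carlo. Their main theoretical result, the proposition ``$L^2_\mu$ approximation error, DIS'' in their Section~4.4, quantifies these three effects for the derivative-informed subspace (DIS).\footnote{All references to the numbering and wording of that paper are to the arXiv text.} This is the result that we reprove.

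\subsection{Error control by halving the resampled noise}

The difficult part of the bound compares a global quantity, the variance caused by the discarded coordinates, with a local one, the mean squared derivative in those coordinates. We find both in a single function. Let $\delta(t)$ be the mean squared change of the output when a fraction $t$ of the discarded variance is resampled. The global quantity is $\delta(1)/2$, and the local one is $\delta'(0)/2$.

Resampling two independent fractions of size $t$ produces four outputs. They form a quadrilateral whose sides have mean square $\delta(t)$ and whose diagonals have mean square $\delta(2t)$. In a Hilbert space, the squared diagonals add up to at most the squared sides. Hence
\[
\delta(1)\le 2\,\delta(1/2)\le 4\,\delta(1/4)\le\cdots\longrightarrow\delta'(0)\,.
\]

\subsection{Literature review}

\subsubsection{Gradient-based dimension reduction}
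\begin{itemize}[leftmargin=0pt,label={}]
\item \textit{Truncation error.} \citet{constantine2014} bound the active subspace error of scalar functions with a Poincar\'e inequality. \citet{zahm2020} treat vector-valued functions of finitely many Gaussian variables. They pass from the Poincar\'e inequality to a subspace version and then to a trace bound. \citet[Appendix~D]{cao2025} carry these steps to function spaces, starting from \citet[5.5.6]{bogachev1998}. \citet{luo2026} allow infinite-dimensional outputs and also bound derivative errors. They too deduce the subspace inequality from the Poincar\'e inequality.

\item \textit{Sampling error.} The sampling term comes from \citet[Proposition~3.3]{lam2020}, who compare two trace maximization problems. We obtain it from the dimension count that underlies the eigenvalue inequality of \citet{weyl1912}.
\end{itemize}

\subsubsection{The Gaussian Poincar\'e inequality}\label{sec:lit}
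\begin{itemize}[leftmargin=0pt,label={}]
\item \textit{Standard proofs.} The sharp constant is usually obtained from Hermite expansions \citep{chernoff1981}, from a one-dimensional estimate extended one coordinate at a time \citep{chen1982}, from the Gaussian covariance identity \citep[Proposition~13.8]{bandeira2026}, or from the Efron--Stein inequality and the central limit theorem \citep[Theorem~3.20]{boucheron2013}. The rotation argument of Maurey and Pisier \citep{pisier1986,bobkov2023} needs none of these tools. However, it gives the constant $\pi^2/8$ instead of $1$, which does not suffice here.

\item \textit{Ideas used in this work.} The inequality between the diagonals and sides of a quadrilateral is classical, and \citet{enflo1969} iterated it over cubes. Its averaged form is the two-variable case of the Efron--Stein inequality \citep{efron1981,steele1986}. The closest precedent for our argument is \citet{vitale1988}, who combines the Efron--Stein inequality with infinite divisibility to obtain differential variance bounds. \citet{kindler2018} use a related subadditivity of Gaussian noise sensitivity to prove isoperimetric inequalities. We claim none of these ideas as new. Our observation is that four points suffice, and that they give the subspace bound directly.
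\end{itemize}

\subsection{Contributions}
\begin{itemize}[leftmargin=0pt,label={}]
\item \textit{A simpler proof.} We prove the DIS error bound (Theorem~\ref{thm:dis}) under the original hypotheses and with the original constants. The proof takes about a page, including the part that earlier proofs cite.

\item \textit{The prior-based bound.} The companion result for the Karhunen--Lo\`eve expansion (KLE) follows in a few lines (Proposition~\ref{prop:kle}), once an exponent in its printed statement is corrected.
\end{itemize}

\subsection{Layout of the paper}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:error} states the bounds and compares the proofs. Appendix~\ref{app:main} contains the whole proof of the main theorem. Appendices~\ref{app:kle} and~\ref{app:def}, on which that proof does not depend, treat the KLE bound and the definition of the Sobolev space.

\section{Preliminaries: Gaussian measures and reduced bases}\label{sec:prelim}

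\subsection{Notations}
\begin{itemize}[leftmargin=*]
\item $\sM$ is a real separable Hilbert space, and $M\sim\mu=\mathcal{N}(0,\cpr)$. The covariance is trace class, with eigenvalues $\kle{1}\ge\kle{2}\ge\dots>0$ and an orthonormal basis (ONB) of eigenvectors $\eta_j$.
\item $\sH\subset\sM$ is the Cameron--Martin space, the Hilbert space with ONB $\kb{j}\coloneqq(\kle{j})^{1/2}\eta_j$. Its inner product is written $\langle\cdot,\cdot\rangle$, without a subscript.
\item $\sY$ is $\R^{d_y}$ with the inner product weighted by the inverse noise covariance. Its norm is $|\cdot|$. The columns of the matrix $\bm V$ form an arbitrary ONB of $\sY$.
\item $B$ and $\HS$ denote bounded and Hilbert--Schmidt operators, and $\norm{\G}_{L^2_\mu}^2\coloneqq\E|\G(M)|^2$.
\end{itemize}

\subsection{The $H^1_\mu$ Sobolev space with Gaussian measure}

A mapping $\sM\to\sY$ is \textit{smooth cylindrical} if it is a smooth function of finitely many continuous linear functionals, and this function and its derivatives are bounded. We use the standard definition of the Sobolev space (\citealp[Section~5.2]{bogachev1998}; \citealp[Section~2.1]{luo2026}).

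\begin{definition}\label{def:h1}
$H^1_\mu(\sM;\sY)$ is the completion of the smooth cylindrical mappings in the norm
\[
\norm{\G}_{H^1_\mu}^2\coloneqq\E|\G(M)|^2+\E\norm{\sder\G(M)}^2_{\HS(\sH,\sY)}\,,\qquad \sder\G(m)\coloneqq D\G(m)|_{\sH}\,.
\]
\end{definition}

The extension of $\sder$ to this space is the stochastic derivative: for each $h\in\sH$, the quotient $(\G(\cdot+th)-\G)/t$ tends to $\sder\G(\cdot)h$ in $\mu$-measure as $t\to0$. See also Appendix~\ref{app:def}.

For a PtO map $\G\in H^1_\mu(\sM;\sY)$ and samples $m_1,\dots,m_n$, set
\begin{align*}
\HA&\coloneqq\E\big[\sder\G(M)^*\sder\G(M)\big]\,, &&(\text{Expected Gauss--Newton Hessian})\\
\Hh&\coloneqq\frac1n\sum_{i=1}^n\sder\G(m_i)^*\sder\G(m_i)\,. &&(\text{Sample estimate})
\end{align*}
Both are positive semidefinite trace class operators on $\sH$, and $\langle\HA h,h\rangle=\E|\sder\G(M)h|^2$. The eigenvalues of $\HA$ are denoted by $\dis{1}\ge\dis{2}\ge\cdots$.

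\subsection{Reduced basis neural operator}

Let $\psi_1,\dots,\psi_r$ be orthonormal in $\sH$, and complete them to an ONB $\{\psi_j\}$. Let $\xi_j$ be the measurable linear extension of $\langle\cdot,\psi_j\rangle$ to $\sM$. We use the series representation of a Gaussian measure \citep[Theorem~3.5.1]{bogachev1998}: the $\xi_j(M)$ are independent standard normal variables, and $M=\sum_j\xi_j(M)\psi_j$ almost surely and in mean square. Thus $M=X+Y$ with independent parts
\[
X\coloneqq\sum_{j\le r}\xi_j(M)\psi_j\,,\qquad Y\coloneqq\sum_{j>r}\xi_j(M)\psi_j\,.
\]
If $Y'$ is an independent copy of $Y$ and $A$ is a bounded linear map from $\sM$ to a Hilbert space, the series shows that
\begin{align}
\sqrt{s}\,Y+\sqrt{t}\,Y'&\overset{\mathrm{law}}{=}\sqrt{s+t}\,Y\,,\quad s,t\ge0\,, &&(\text{Variances add})\label{eq:add}\\
\E\norm{AY}^2&=\sum_{j>r}\norm{A\psi_j}^2\,. &&(\text{Second moment})\label{eq:moment}
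\end{align}

The encoder is $\Psi_r^*m\coloneqq(\xi_j(m))_{j\le r}$, and the decoder is $\Psi_r\bm x\coloneqq\sum_{j\le r}x_j\psi_j$. For a neural network $\nn:\R^r\to\R^{d_y}$, or any other Borel function, define
\begin{align*}
\Gt&\coloneqq\bm V\circ\nn\circ\Psi_r^*\,, &&(\text{Neural operator})\\
\G_r(m)&\coloneqq\E\,\G(\Psi_r\Psi_r^*m+Y)\,, &&(\text{Optimal reduced mapping})\\
\enn&\coloneqq\norm{\nn-\bm V^*\circ\G_r\circ\Psi_r}_{L^2_{\mathcal{N}(\bm0,\bm I_r)}(\R^r;\R^{d_y})}\,. &&(\text{Neural network error})
\end{align*}
Since $X$ and $Y$ are independent, $\G_r(M)=\E[\G(M)\mid X]$.

\section{Neural operator approximation error}\label{sec:error}

\subsection{Derivative-based reduced bases}

\begin{theorem}[$L^2_\mu$ approximation error, DIS]\label{thm:dis}
Let $\G\in H^1_\mu(\sM;\sY)$, and let $\psi_1,\dots,\psi_r$ be orthonormal eigenvectors of $\Hh$ for its $r$ largest eigenvalues, in decreasing order. Then
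\begin{equation}\label{eq:main}
\norm{\G-\Gt}_{L^2_\mu}^2\le\enn^2+\underbrace{\sum_{j>r}\dis{j}}_{\text{Truncation}}+\underbrace{2r\norm{\HA-\Hh}_{B(\sH)}}_{\text{Sampling}}\,.
\end{equation}
In particular, the bound of \citet{cao2025} holds:
\begin{equation}\label{eq:orig}
\norm{\G-\Gt}_{L^2_\mu}\le\enn+\Big(\sum_{j>r}\dis{j}+2r\norm{\HA-\Hh}_{B(\sH)}\Big)^{1/2}\,.
\end{equation}
\end{theorem}

The analytic content of the theorem is the following known inequality, which we prove by the four-point argument.

\begin{lemma}[Truncation error]\label{lem:trunc}
For every $\G\in H^1_\mu(\sM;\sY)$, every ONB $\{\psi_j\}$ of $\sH$, and every $r\ge0$,
\[
\norm{\G-\G_r}_{L^2_\mu}^2\le\sum_{j>r}\E|\sder\G(M)\psi_j|^2\,.
\]
\end{lemma}

Both proofs are in Appendix~\ref{app:main}. If $\G$ is bounded and linear, then $\Hh=\HA$, and \eqref{eq:moment} shows that \eqref{eq:main} is an equality.

\subsection{Prior-based reduced bases}

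\begin{proposition}[$L^2_\mu$ approximation error, KLE]\label{prop:kle}
Let $\G\in H^1_\mu(\sM;\sY)$ be $c$-Lipschitz from $\sM$ to $\sY$, and take $\psi_j=\kb{j}$. Then
\[
\norm{\G-\Gt}_{L^2_\mu}^2\le\enn^2+c^2\sum_{j>r}\kle{j}\,,\qquad\text{and}\qquad \dis{j}\le c^2\kle{j}\quad\text{for every } j\,.
\]
\end{proposition}

The proof is in Appendix~\ref{app:kle}.

\begin{remark}
\citet{cao2025} print $(\kle{j})^2$ in place of $\kle{j}$, both in the error bound and in their comparison of the two eigenvalue tails. The square is correct for standard deviations, as in \citet[Proposition~3.1]{zahm2020}, but not for eigenvalues of $\cpr$. For example, take $\kle{j}=4^{-j}$, Euclidean $\sY=\R^{r+1}$, and $\G(m)=(\langle m,\eta_j\rangle_{\sM})_{j\le r+1}$. Then $c=1$, and a linear network achieves $\enn=0$. The squared error and $\sum_{j>r}\dis{j}$ both equal $4^{-r}/4$, which exceeds $\sum_{j>r}(\kle{j})^2=16^{-r}/15$.
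\end{remark}

\subsection{A brief comparison}

The proof is simpler than the earlier ones in three respects.
\begin{enumerate}[leftmargin=*]
\item It does not rest on the Poincar\'e inequality or on the tools listed in Section~\ref{sec:lit} for proving it. The Poincar\'e inequality comes out as the case $r=0$ of Lemma~\ref{lem:trunc}. The lemma needs only the nonnegativity of a square, the identities \eqref{eq:add} and \eqref{eq:moment}, and a first-order limit.
\item The earlier route establishes a scalar inequality, restricts it to a subspace, and sums it over output components. Here these stages are one argument, which never refers to the dimension of $\sM$ or $\sY$. It holds unchanged for any separable Hilbert space of outputs.
\item The sampling term takes one line of scalar inequalities. It needs neither the trace maximization principle nor a spectral decomposition of $\HA-\Hh$.
\end{enumerate}

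\section{Conclusion}

The error bound for derivative-informed reduced bases follows from the geometry of four points in a Hilbert space and the fact that a Gaussian is a sum of two independent Gaussians of half the variance. Repeated halving turns the truncation error into a derivative without any loss in the constant. Orthogonality and a dimension count supply the other two terms.

\appendix

\section{Proofs of Lemma~\ref{lem:trunc} and Theorem~\ref{thm:dis}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Both sides are continuous in the $H^1_\mu$ norm, because $\G\mapsto\G-\G_r$ is an orthogonal projection in $L^2_\mu$. By Definition~\ref{def:h1}, we may therefore assume that $\G$ is smooth cylindrical. Its Fr\'echet derivative $D\G$ is then bounded and continuous.

Let $Z_0,Z_1,Z_0',Z_1'$ be copies of $Y$, independent of each other and of $(X,Y)$. For $0\le t\le1$, put
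\[
W_t\coloneqq X+\sqrt{1-t}\,Y\,,\qquad
\delta(t)\coloneqq\E\big|\G(W_t+\sqrt t\,Z_1)-\G(W_t+\sqrt t\,Z_0)\big|^2\,.
\]
Given $X$, the vectors $\G(X+Z_0)$ and $\G(X+Z_1)$ are independent copies of $\G(M)$, with mean $\G_r(M)$. Hence $\delta(1)=2\norm{\G-\G_r}_{L^2_\mu}^2$.

\medskip\noindent\textit{Part I: Four points.} For $0<t\le1/2$ and $i,k\in\{0,1\}$, let
\[
a_{ik}\coloneqq\G\big(W_{2t}+\sqrt t\,Z_i+\sqrt t\,Z_k'\big)\,.
\]
Expanding the squares verifies the identity
\begin{align*}
|a_{00}-a_{01}+a_{11}-a_{10}|^2
&=|a_{00}-a_{01}|^2+|a_{01}-a_{11}|^2+|a_{11}-a_{10}|^2+|a_{10}-a_{00}|^2\\
&\quad-|a_{00}-a_{11}|^2-|a_{01}-a_{10}|^2\,.
\end{align*}
In each of the four sides, only one index changes. The two arguments share $W_{2t}$ and one noise term, whose sum has the law of $W_t$ by \eqref{eq:add} and is independent of the two unshared terms. Each side therefore has mean square $\delta(t)$.

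In each of the two diagonals, both indices change. The arguments share $W_{2t}$, and their remaining parts are independent copies of $\sqrt{2t}\,Y$, again by \eqref{eq:add}. Each diagonal therefore has mean square $\delta(2t)$.

Taking expectations gives $0\le4\delta(t)-2\delta(2t)$. By iteration,
\begin{equation}\label{eq:halve}
\delta(1)\le2^n\delta(2^{-n})\qquad\text{for all } n\ge0\,.
\end{equation}

\noindent\textit{Part II: The limit.} Since $W_t\to M$ as $t\to0$, we have almost surely
\begin{align*}
\frac{\G(W_t+\sqrt t\,Z_1)-\G(W_t+\sqrt t\,Z_0)}{\sqrt t}
&=\int_0^1D\G\big(W_t+\sqrt t\,(sZ_1+(1-s)Z_0)\big)(Z_1-Z_0)\,\mathrm{d}s\\
&\longrightarrow D\G(M)(Z_1-Z_0)\,.
\end{align*}
The quotient is bounded by $\sup_m\norm{D\G(m)}\,\norm{Z_1-Z_0}_{\sM}$, which is square integrable. The variables $Z_0,Z_1,M$ are independent and centered, so dominated convergence and \eqref{eq:moment} give
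\[
\lim_{t\to0}\frac{\delta(t)}{t}=\E|D\G(M)(Z_1-Z_0)|^2=2\sum_{j>r}\E|D\G(M)\psi_j|^2\,.
\]
Now let $n\to\infty$ in \eqref{eq:halve}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dis}]
We may assume $\enn<\infty$.

\medskip\noindent\textit{Part I: Orthogonality.} Since $\Psi_r^*M\sim\mathcal{N}(\bm0,\bm I_r)$ and $\bm V:\R^{d_y}\to\sY$ is unitary, $\norm{\G_r-\Gt}_{L^2_\mu}=\enn$. The difference $(\G_r-\Gt)(M)$ is a function of $X$, so it is orthogonal to $\G(M)-\E[\G(M)\mid X]$. Together with Lemma~\ref{lem:trunc}, this gives
\begin{equation}\label{eq:pyth}
\norm{\G-\Gt}_{L^2_\mu}^2=\enn^2+\norm{\G-\G_r}_{L^2_\mu}^2\le\enn^2+\Tr\HA-\sum_{j\le r}\langle\HA\psi_j,\psi_j\rangle\,.
\end{equation}

\noindent\textit{Part II: Sampling error.} Put $\varepsilon\coloneqq\norm{\HA-\Hh}_{B(\sH)}$ and fix $j\le r$. The span of the $j$ leading eigenvectors of $\HA$ has dimension $j$, so it contains a unit vector $v$ orthogonal to $\psi_1,\dots,\psi_{j-1}$. Among all unit vectors orthogonal to $\psi_1,\dots,\psi_{j-1}$, the quadratic form of $\Hh$ is largest at $\psi_j$. Therefore
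\[
\dis{j}\le\langle\HA v,v\rangle\le\langle\Hh v,v\rangle+\varepsilon\le\langle\Hh\psi_j,\psi_j\rangle+\varepsilon\le\langle\HA\psi_j,\psi_j\rangle+2\varepsilon\,.
\]
Sum over $j\le r$ and substitute into \eqref{eq:pyth}. Since $\Tr\HA=\sum_j\dis{j}$, this proves \eqref{eq:main}. The bound \eqref{eq:orig} follows from $\sqrt{a^2+b}\le a+\sqrt b$ for $a,b\ge0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:kle}}\label{app:kle}

\begin{proof}
The first estimate is that of \citet[Section~3]{zahm2020}. The conditional mean is the best approximation of $\G(M)$ by a function of $X$, so \eqref{eq:moment} gives
\[
\norm{\G-\G_r}_{L^2_\mu}^2\le\E|\G(X+Y)-\G(X)|^2\le c^2\,\E\norm{Y}_{\sM}^2=c^2\sum_{j>r}\kle{j}\,.
\]
The error bound follows from the equality in \eqref{eq:pyth}, which holds for any reduced basis.

For the second claim, choose an $\sH$-unit vector $v$ that lies in the span of the $j$ leading eigenvectors of $\HA$ and is orthogonal to $\kb{1},\dots,\kb{j-1}$. As a limit of difference quotients, $\sder\G(M)v$ has norm at most $c\norm{v}_{\sM}$ almost surely. Hence
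\[
\dis{j}\le\E|\sder\G(M)v|^2\le c^2\norm{v}_{\sM}^2=c^2\sum_{k\ge j}\kle{k}\langle v,\kb{k}\rangle^2\le c^2\kle{j}\,.\qedhere
\]
\end{proof}

\section{Stochastic derivatives and the space $H^1_\mu$}\label{app:def}

\citet{cao2025} describe $H^1_\mu$ by square integrability of a mapping and its stochastic derivative, and refer to \citet{bogachev1998} for the full definition. As usual, this description presupposes absolute continuity along lines. Without it, the indicator of $\{\langle m,\eta_{r+1}\rangle_{\sM}>0\}$ would qualify with derivative zero, and both their Poincar\'e inequality and their error bound would fail. For completeness, we recall the standard argument that Definition~\ref{def:h1} covers every mapping described in this way.

\begin{lemma}
Let $\G\in L^2_\mu(\sM;\sY)$ and $A\in L^2_\mu(\sM;\HS(\sH,\sY))$. Suppose that for each $k$ there is a version of $\G$ such that, for $\mu$-a.e.\ $m$, the function $s\mapsto\G(m+s\kb{k})$ is locally absolutely continuous with a.e.\ derivative $A(m+s\kb{k})\kb{k}$. Then $\G\in H^1_\mu(\sM;\sY)$ and $\sder\G=A$.
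\end{lemma}

\begin{proof}
The KLE coordinates $\xi_k$ are continuous linear functionals. Let $\E_n$ be the conditional expectation given $\xi_1,\dots,\xi_n$, and let $\Pi_n$ be the orthogonal projection of $\sH$ onto the span of $\kb{1},\dots,\kb{n}$. Regard $\E_n\G$ as a function $\bm g_n$ on $\R^n$.

Integrate by parts along coordinate lines against a test function on $\R^n$, and average over the remaining coordinates. This shows that $\bm g_n$ has weak derivatives $\partial_k\bm g_n=\E_n[A\kb{k}]$ for $k\le n$. They are square integrable for the Gaussian weight. Cutting off and mollifying $\bm g_n$ approximates it, together with its gradient, by $C_c^\infty$ functions in the weighted $L^2$ norm. Thus $\E_n\G\in H^1_\mu$, with derivative $(\E_nA)\Pi_n$.

The contractions $\E_n$ and $\Pi_n$ converge strongly to the identity. Hence $\E_n\G\to\G$ and $(\E_nA)\Pi_n\to A$ in their respective $L^2_\mu$ spaces, and the claim follows by completeness.
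\end{proof}

\end{document}
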